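# Leaky Dropout is Least Favorable When the Statistician is Unrestricted

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanchet et al. (2020) proved that dropout training of a Generalized Linear Model solves a game in which nature multiplies the covariates by independent noise. Their statistician must use a predictor that is linear in the corrupted covariates. This paper allows every measurable predictor and determines what changes when the dropout probability $\delta$ is small. Dropout training remains minimax to first order, but dropout noise is no longer least favorable. For correlated Gaussian covariates, the best predictor improves on dropout training by $\delta^{2-\max(\rho,1/2)+o(1)}$, where $\rho$ is the largest $R^2$ of a relevant covariate on the others. This exponent is the same for linear, logistic and Poisson regression. For linear regression we also find the exact constant, and we show that nature must attenuate covariates instead of deleting them. The rescaled attenuation factor has a unique limit law. It is $\mathrm{Beta}(1,1/(1-\rho))$ when $\rho\ge1/2$, and discrete with infinitely many atoms when $\rho<1/2$.

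*Keywords:* Dropout, Distributionally Robust Optimization, Least Favorable Distribution, Second-Order Minimax Theory, Collinearity.

## 1 Introduction

*Dropout training* fits a model to covariates whose entries have been deleted at random. It is often studied as a form of regularization (Wager et al., 2013; Helmbold and Long, 2015). Blanchet et al. (2020) gave it a decision-theoretic basis. They let nature corrupt the covariates of a Generalized Linear Model (GLM) with bounded, mean-one multiplicative noise. Dropout noise is then nature's least favorable distribution, and dropout training is the statistician's minimax action.

In that game nature chooses from a nonparametric set, while the statistician chooses only a coefficient vector. The restriction matters because a deletion is easy to see. A flexible predictor can notice an exact zero and reconstruct the missing entry from the others, as in Le Morvan et al. (2020). We ask how much such a predictor gains over dropout training, and which noise nature then uses.

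Our first result (Theorem 1) shows that the gain is of second order, with an exponent set by collinearity. The exponent is $3/2$ as long as all relevant variance inflation factors are at most two. It then decreases continuously to one.

We obtain two sharper results for linear regression. Theorem 2 gives the exact leading term of the gain, for both the minimax and the maximin problem. Theorem 3 shows that every nearly least favorable distribution is a *leaky dropout*, which shrinks a covariate by a small random factor, and it identifies the law of that factor.

In some robust estimation games, affine rules are optimal among all measurable rules; see Nguyen et al. (2023) for Wasserstein neighborhoods. Ours is not such a game. Javidi et al. (2015) study an adversary who may add Gaussian noise to a scalar observation, and find a least favorable prior with finite support. Diakonikolas et al. (2026) study erased and corrupted coordinates in *training* data and determine the estimation error up to constants. To our knowledge, the unrestricted dropout game has not been analyzed before.

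We borrow three ideas. The critical variance ratio of two comes from the detection of sparse mixtures (Cai et al., 2011; Arias-Castro and Huang, 2018). There the contamination is given, whereas here nature chooses its scale and shape. Describing a rescaled least favorable law by a variational problem follows Levit (1980) and Bickel (1981). Proving discreteness by analyticity follows Smith (1971).

Section 2 reviews dropout training and poses the question, and Section 3 defines the game. Section 4 gives the exponent for GLMs. Section 5 gives the exact results for linear regression. Section 6 treats non-Gaussian covariates and neural networks. Proofs are in the Appendix.

## 2 Dropout Training in Generalized Linear Models

### 2.1 The Model

Given $X\in\mathbb R^d$, let $Y$ have density $\exp((y\eta-\Psi(\eta))/a)$ with respect to a base measure, where $\eta=\beta^\top X$ and the dispersion $a$ is known. Reporting $u$ in place of $\eta$ raises the expected negative log-likelihood by $B(u,\eta)/(2a)$, where
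$$B(u,\eta)=2\left[\Psi(u)-\Psi(\eta)-\Psi'(\eta)(u-\eta)\right].$$
In linear regression $B(u,\eta)=(u-\eta)^2$.

**Assumption 1.** For some $C$ and all $u\in\mathbb R$, $\;e^{-C(1+|u|)}\le\Psi''(u)\le e^{C(1+|u|)}$.

**Assumption 2.** $X\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is positive definite with unit diagonal.

Linear, logistic and Poisson regression satisfy Assumption 1. The unit diagonal is a normalization. Write
$$M_j=m_j(X)=\mathbb E[X_j\mid X_{-j}],\qquad \rho_j=\operatorname{Var}(M_j)\in[0,1),$$
where $m_j$ is a linear function that ignores coordinate $j$. Thus $\rho_j$ is the $R^2$ of $X_j$ on the other covariates, and $1/(1-\rho_j)$ is its *variance inflation factor*.

### 2.2 Dropout Training

Blanchet et al. multiply $X_j$ by a mean-one variable $\xi_j\in[0,(1-\delta)^{-1}]$. We work with $T_j=(1-\delta)\xi_j$, which only rescales the predictor's input. Let $\mathcal U(\delta)$ be the set of product laws for $T\in[0,1]^d$ with $\mathbb E[1-T_j]=\delta$ for every $j$. The noise is independent of $(X,Y)$, and the statistician observes the entrywise product $Z=X\odot T$. The risk of a predictor $f$ is
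$$R(f,\mathbb Q)=\mathbb E_{\mathbb Q}\,B(f(Z),\eta).$$

*Dropout noise* $\mathbb Q^{\rm drop}$ is the member of $\mathcal U(\delta)$ supported on $\{0,1\}^d$. The main theorem of Blanchet et al. (2020) gives
$$V_{\rm drop}(\delta)\equiv\inf_{f\text{ linear}}R(f,\mathbb Q^{\rm drop})=\inf_{f\text{ linear}}\ \sup_{\mathbb Q\in\mathcal U(\delta)}R(f,\mathbb Q).$$

### 2.3 Question of Interest

Suppose that $\beta\ne0$, and put $\rho_*=\max\{\rho_j:\beta_j\neq0\}$.

**Assumption 3.** We have $\rho_*>0$. Moreover, for some $j$ with $\beta_j\ne0$ and $\rho_j=\rho_*$, the variable $\mathbb E[Y\mid X_{-j}]$ is not almost surely equal to $\Psi'(\eta-\beta_jX_j)$.

The second condition says that it is not optimal to treat a missing $X_j$ as zero. In linear, logistic and Poisson regression it follows from the first (Appendix A.1).

**Proposition 1.** *Under Assumptions 1–3, there are constants $\mu_0<\mu$ such that*
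$$V_{\rm drop}(\delta)=\mu\delta+O(\delta^2),\qquad \inf_{f\text{ measurable}}R(f,\mathbb Q^{\rm drop})=\mu_0\delta+O(\delta^2).$$
*In linear regression, $\mu=\sum_j\beta_j^2$ and $\mu_0=\sum_j\beta_j^2(1-\rho_j)$.*

*Proof.* See Appendix A.1.

Against dropout noise, then, a nonlinear predictor removes a fixed fraction of the risk. The question is how much of this advantage survives when nature responds.

## 3 Problem Setup

**Actions and Payoff.** The statistician chooses any measurable $f:\mathbb R^d\to\mathbb R$, and nature chooses $\mathbb Q\in\mathcal U(\delta)$. Both know the law of $(X,Y)$. The statistician pays $R(f,\mathbb Q)$.

**Values.** The maximin and minimax values are
$$\underline V(\delta)=\sup_{\mathbb Q}\inf_fR(f,\mathbb Q),\qquad\overline V(\delta)=\inf_f\sup_{\mathbb Q}R(f,\mathbb Q).$$
They satisfy $\underline V\le\overline V\le V_{\rm drop}$. The set $\mathcal U(\delta)$ is not convex, so we construct strategies for both players instead of invoking a minimax theorem. A statement about $V$ applies to both $\underline V$ and $\overline V$. All limits are taken as $\delta\to0$ with $(\Psi,\Sigma,\beta)$ fixed, and $L=\log(1/\delta)$.

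## 4 Dropout Training is Minimax to First Order Only

**Theorem 1.** *Under Assumptions 1–3,*
$$V_{\rm drop}(\delta)-V(\delta)=\delta^{\,2-\max(\rho_*,\,1/2)+o(1)}.$$

*Proof.* See Appendix A.5.

In particular $V(\delta)\sim\mu\delta$. Dropout training of the GLM is therefore asymptotically minimax among all predictors. Dropout noise secures only $\mu_0\delta$ for nature, so it is not least favorable even to first order.

The following heuristic explains the exponent. Suppose that nature multiplies $X_j$ by a factor of order $w$ instead of deleting it. This gives up damage of order $\delta w$. In return, the corrupted records hide among the clean records with $|X_j|\lesssim w$, where they form a fraction of about $\delta/w$.

The statistician can still inspect $M_j$. Its variance is $\rho_j$ on the corrupted records and about $\rho_j(1-\rho_j)$ on those clean records. The ratio is the variance inflation factor. When it is below two, the likelihood ratio is square integrable and the statistician gains about $\delta\cdot\delta/w$. When it is above two, extreme values of $M_j$ dominate and the gain is about $\delta(\delta/w)^{(1-\rho_j)/\rho_j}$. Balancing the gain against $\delta w$ gives $w\approx\delta^{1-\max(\rho_j,1/2)}$.

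For the tuning $\delta=c/\sqrt n$ recommended by Blanchet et al., the gap is at least $n^{-3/4-o(1)}$. This exceeds the usual $1/n$ cost of estimating $\beta$.

## 5 Leaky Dropout is Least Favorable

This section concerns linear regression.

### 5.1 Nature's Strategy

For $\rho\in(0,1)$, put $\tau=1-\rho$, $\kappa=\rho/\tau$ and $\alpha=1/\kappa$. Define the *leak width*
$$w_\rho=\begin{cases}\sqrt\delta,&\rho<1/2,\\[2pt] \sqrt{2\delta L},&\rho=1/2,\\[2pt] \left(\dfrac{2\pi\alpha^{3/2}}{\sin\pi\alpha}\right)^{\rho}\left(\dfrac\delta\tau\right)^{1-\rho}\left(\dfrac{\rho L}\pi\right)^{\rho-1/2},&\rho>1/2.\end{cases}\tag{1}$$
For $\rho\ge1/2$, let
$$\nu_\rho=\mathrm{Beta}\Big(1,\frac1{1-\rho}\Big),\qquad e(\rho)=\frac1{2-\rho}.$$
For $\rho<1/2$, let $\nu_\rho$ and $e(\rho)$ be the minimizer and the minimum of
$$\int s\,d\nu(s)+\iint K(s,t)\,d\nu(s)\,d\nu(t),\qquad K(s,t)=\frac{st}{(s^2+t^2-2\kappa st)^{3/2}},\tag{2}$$
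over probability measures on $(0,\infty)$.

**Proposition 2.** *For $0<\rho<1/2$, problem (2) has a unique minimizer. It is carried by an infinite sequence of atoms decreasing to zero.*

*Proof.* See Appendix A.2.

*Leaky dropout* $\mathbb Q^{\rm leak}\in\mathcal U(\delta)$ is defined, for small $\delta$, as follows. If $\rho_j=0$, coordinate $j$ receives dropout noise. Otherwise, draw $S_j\sim\nu_{\rho_j}$ and set
$$T_j=\begin{cases}w_{\rho_j}S_j&\text{with probability }q_j=\delta/(1-w_{\rho_j}\mathbb ES_j),\\ 1&\text{otherwise.}\end{cases}\tag{3}$$

### 5.2 The Value of the Game

Let $\mathcal J=\{j:\beta_j\rho_j\ne0\}$ and $w_*=w_{\rho_*}$.

**Theorem 2.** *Consider linear regression under Assumption 2. If $\mathcal J$ is empty, then $V=V_{\rm drop}$ for every $\delta$. Otherwise,*
$$V_{\rm drop}(\delta)-V(\delta)=(1+o(1))\;\delta\sum_{j\in\mathcal J}\beta_j^2\,e(\rho_j)\,w_{\rho_j},$$
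*and $\inf_fR(f,\mathbb Q^{\rm leak})\ge\overline V(\delta)-o(\delta w_*)$.*

*Proof.* See Appendix A.6.

The statistician's strategy has the form $f(z)=\sum_j\beta_j[z_j+g_j(z_j,m_j(z))]$. The correction $g_j$ partially imputes an entry that is suspiciously small. It depends on $\Sigma$ and $\delta$, but not on $\beta$.

### 5.3 Nature Must Leak

**Theorem 3.** *In the setting of Theorem 2, let $\mathcal J\ne\emptyset$ and let $\mathbb Q^\delta\in\mathcal U(\delta)$ satisfy $\inf_fR(f,\mathbb Q^\delta)\ge\underline V(\delta)-o(\delta w_*)$. Then, for each $j\in\mathcal J$ with $w_{\rho_j}\equiv w_*$,*
$$\delta^{-1}\,\mathbb Q^\delta(T_j\le s\,w_*)\longrightarrow\nu_{\rho_j}([0,s])$$
*at every $s\ge0$ that is not an atom of $\nu_{\rho_j}$.*

*Proof.* See Appendix A.7.

The theorem covers exactly the coordinates that contribute to the leading term in Theorem 2. Taking $s=0$ shows that nature deletes them with probability $o(\delta)$.

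## 6 Extensions

The first-order value can be found without Gaussianity or linearity. Let the natural parameter be $\eta=\Omega(X)$, for example a smooth neural network. Define
$$H(t)=\mathbb E\,B(\Omega(X\odot t),\Omega(X)),\qquad H_j(s)=H(1,\dots,1,s,1,\dots,1),\tag{4}$$
with $s$ in position $j$.

**Proposition 3.** *Let Assumption 1 hold. Suppose that $X$ is sub-Gaussian with an almost everywhere positive density, and that $\Omega\in C^2$ has bounded first and second derivatives. Then*
$$V(\delta)=\delta\sum_{j=1}^d\ \sup_{0\le s<1}\frac{H_j(s)}{1-s}+o(\delta).$$

*Proof.* See Appendix A.8.

In a GLM each $H_j$ is convex, so the supremum is attained at $s=0$. First-order minimaxity of dropout training thus extends to these covariates.

For networks, Blanchet et al. suggest heuristically that dropout is nearly the worst input noise when $\delta$ is small. This can fail. Take squared loss, $d=1$, a logistic activation $h$, and a nonzero network $\Omega(x)=\beta_1h(x)+\beta_2h(2x)$ with $\Omega(0)=\Omega(1)$. If $X$ is normal with mean one and variance tending to zero, then $H_1(0)\to0$, while the supremum stays bounded away from zero.

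## 7 Concluding Remarks

The two halves of the dropout equilibrium respond differently when the statistician is unrestricted. Dropout training remains optimal to first order. Dropout noise gives way to a leak, whose width and shape are set by the variance inflation factor.

Our results concern the population game in fixed dimension, and the expansions are not uniform in $\Sigma$. For logistic and Poisson regression we have found the exponent, but not the constant or the limit law.

## Appendix A

Throughout, $\delta$ is small and $c,C$ are positive constants that do not depend on $\delta$ or $\mathbb Q$. We write $\|\cdot\|$ for the $L^2$ norm of a random variable and $\varphi_v$ for the $\mathcal N(0,v)$ density. Put $f_0(z)=\beta^\top z$ and $D_j=(1-T_j)X_j$, so that $\eta-f_0(Z)=\sum_j\beta_jD_j$. Markov's inequality gives $\mathbb P(T_j\le1-\theta)\le\delta/\theta$.

### A.1 Proof of Proposition 1

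Define $H$ by (4) with $\Omega=f_0$. It is $C^2$ and vanishes at $(1,\dots,1)$. Changing one coordinate at a time and bounding the mixed derivatives gives
$$\Big|H(t)-\sum_jH_j(t_j)\Big|\le C\sum_{j<k}(1-t_j)(1-t_k).\tag{5}$$
Let $\mu=\sum_jH_j(0)$ and $\sigma_j(t)=(1-t)H_j(0)-H_j(t)$. By independence, uniformly in $\mathbb Q$,
$$R(f_0,\mathbb Q)=\mu\delta-\sum_j\mathbb E\sigma_j(T_j)+O(\delta^2).\tag{6}$$
Since $H_j''$ lies between two positive multiples of $\beta_j^2$,
$$c\beta_j^2\,t(1-t)\le\sigma_j(t)\le C\beta_j^2\,t(1-t).\tag{7}$$
In linear regression $\sigma_j(t)=\beta_j^2t(1-t)$.

The dropout risk of $z\mapsto b^\top z$ is convex in $b$. Its gradient at $\beta$ is $O(\delta)$, and its Hessian is uniformly positive definite near $\beta$. Its minimum is therefore within $O(\delta^2)$ of its value at $\beta$, and (6) gives $V_{\rm drop}=\mu\delta+O(\delta^2)$.

Under dropout noise, $Z$ reveals $T$ almost surely. Minimizing separately for each mask gives the second expansion, with $\mu_0=\sum_j\inf_u\mathbb EB(u(X_{-j}),\eta)$. Each summand is at most $H_j(0)$. For the index $j$ in Assumption 3, some smooth compactly supported function of $X_{-j}$ has positive inner product with $\Psi'(\eta)-\Psi'(\eta-\beta_jX_j)$. A small multiple $k_0$ of that function satisfies
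$$\mathbb EB(\eta-\beta_jX_j+k_0(X_{-j}),\eta)<H_j(0).\tag{8}$$
Hence $\mu_0<\mu$. The linear formulas follow from $\operatorname{Var}(X_j\mid X_{-j})=1-\rho_j$. ∎

*Assumption 3 in the three examples.* Let $\beta_j\rho_j\ne0$ and $u=\eta-\beta_jX_j$. Given $X_{-j}$, the variable $\eta$ is normal with mean $u'=u+\beta_jM_j$ and variance $v>0$. In linear regression, $u'\not\equiv u$. In Poisson regression, $e^{u'+v/2}\not\equiv e^u$. In logistic regression, equality would make the linear form $u'$ a strictly increasing function of the linear form $u$. Then $u'=cu$ with $u\not\equiv0$, and letting $u\to-\infty$ would give $e^{cu+v/2}\sim e^u$, which is impossible.

### A.2 Proof of Proposition 2

Let $(A,M)$ have the law of $(X_j,M_j)$ for $\rho_j=\rho\in(0,1)$. Its density is
$$p(a,m)=\varphi_\rho(m)\varphi_\tau(a-m)=\varphi_1(a)\varphi_{\rho\tau}(m-\rho a).$$
For $s>0$, put $h_s(u,m)=us^{-2}p(u/s,m)$. This function has the sign of $u$, and
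$$\mathbb E[A\,\psi(sA,M)]=\iint h_s\psi\,du\,dm.$$
For a finite positive measure $\omega$ on $(0,\infty)$, put $h_\omega=\int h_s\,d\omega(s)$.

Now let $\rho<1/2$, so that $\kappa<1$. Write $K\omega=\int K(\cdot,t)\,d\omega(t)$ and $I(\omega)=\int K\omega\,d\omega$. Completing the square gives
$$\int\frac{p(a,m)p(a',m)}{p(0,m)}\,dm=\frac{e^{-(a^2+a'^2-2\kappa aa')/2}}{\sqrt{2\pi}}.$$
Setting $a=u/s$, $a'=u/t$ and integrating in $u$ yields
$$\iint\frac{h_sh_t}{p(0,m)}\,du\,dm=K(s,t),\qquad\iint\frac{h_\omega^2}{p(0,m)}\,du\,dm=I(\omega).\tag{9}$$

*Existence.* We have $K\ge c2^n$ on $(2^{-n-1},2^{-n}]^2$. A bound on (2) therefore gives $\nu((2^{-n-1},2^{-n}])\le C2^{-n/2}$ and a bounded mean. Minimizing sequences are thus tight on $(0,\infty)$. The objective is weakly lower semicontinuous, so a minimizer exists.

*Uniqueness.* For real $y$,
$$\iint\operatorname{sgn}(u)|u|^{iy}h_\omega\,du\,dm=\mathbb E|A|^{1+iy}\int s^{iy}\,d\omega(s).$$
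The factor $\mathbb E|A|^{1+iy}=2^{(1+iy)/2}\Gamma(1+iy/2)/\sqrt\pi$ never vanishes. Hence $\omega\mapsto h_\omega$ is injective, and (2) is strictly convex by (9).

*Support.* Mixing $\nu_\rho$ with a small point mass at $s$ shows that
$$s+2K\nu_\rho(s)\ge\lambda\equiv e(\rho)+I(\nu_\rho)\qquad\text{for all }s>0.\tag{10}$$
Integrating against $\nu_\rho$ shows that equality holds $\nu_\rho$-almost everywhere.

Write $\kappa=\cos\vartheta$. On the sector $|\arg s|<\vartheta/2$ we have $|s^2+t^2-2\kappa st|\ge c(|s|+t)^2$. So $K(\cdot,t)$ is holomorphic there and bounded by $C/|s|$. The left side of (10) is therefore analytic on $(0,\infty)$, and it tends to infinity with $s$. The equality set is thus bounded and has no accumulation point in $(0,\infty)$. If the support were finite, the left side of (10) would tend to zero as $s\downarrow0$, which is a contradiction. ∎

### A.3 The Game for One Coordinate

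Fix $\rho\in(0,1)$ and write $w=w_\rho$. In this subsection $T\in[0,1]$ is a scalar, independent of $(A,M)$, with $\mathbb E[1-T]=\delta$. Define the window
$$\mathcal W=\{(z,m):|z|\le wL,\ 1/L\le|m|\le L\}.$$
Since $wL^2\to0$,
$$p(a,m)=(1+o(1))\,p(0,m)\quad\text{uniformly for }|a|\le2wL,\ |m|\le L.\tag{11}$$

For $\rho\ge1/2$, put $\epsilon=\delta/(\tau w)$ and $b(m)=|m|\varphi_\tau(m)$. Let $\chi_x(m)=x/(x+b(m))$, with $\chi_0=0$, and define
$$J(x)=\mathbb E[M^2\chi_x(M)],\qquad J_2(x)=\mathbb E[M^2(2\chi_x-\chi_x^2)(M)].$$

**Lemma 1.** *Let $\rho\ge1/2$. Locally uniformly in $y\ge0$, we have $J(\epsilon y^\kappa)/w\to\rho y$ and $J_2(\epsilon y^\kappa)/w\to y$. Moreover,*
$$\epsilon\int_{|m|\le L^{1/4}}(1+|m|)\frac{\varphi_\rho(m)}{\varphi_\tau(m)}\,dm=o(w).\tag{12}$$

*Proof.* Let $x\downarrow0$. If $\rho=1/2$, the substitution $m^2=v\log(1/x)$ gives
$$J(x)=x\log(1/x)\int_0^\infty\frac{b}{x+b}\,dv,\qquad b=x^v\sqrt{v\log(1/x)/\pi}.$$
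The integral tends to one by dominated convergence.

If $\rho>1/2$, let $r$ be the larger positive root of $b(r)=x$, so that $r^2\sim2\tau\log(1/x)$. The substitution $m^2=r^2+2\tau v$ gives
$$J(x)=2\tau r\varphi_\rho(r)\int_{-r^2/2\tau}^\infty\frac{(m/r)e^{-\alpha v}}{1+(m/r)e^{-v}}\,dv.$$
The integrand is at most $e^{(1-\alpha)v}$ for $v<0$ and at most $(1+v)e^{-\alpha v}$ for $v>0$. So the integral tends to $\pi/\sin\pi\alpha$. As $\varphi_\rho(r)=(2\pi\rho)^{-1/2}(\sqrt{2\pi\tau}\,x/r)^\alpha$, we obtain
$$J(x)\sim\frac{2\pi\tau\sqrt\alpha}{\sin\pi\alpha}\,x^\alpha\Big(\frac{\log(1/x)}\pi\Big)^{(1-\alpha)/2}.$$

In both cases $\log(1/\epsilon)\sim\rho L$, and (1) gives $J(\epsilon y)/w\to\rho y^\alpha$. The function $J_2=(xJ)'$ is increasing. Hence the functions $yJ(\epsilon y)/w$ are convex, and their derivatives converge as well. Since $\rho(1+\alpha)=1$, this gives $J_2(\epsilon y)/w\to y^\alpha$. Monotonicity makes both limits locally uniform.

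For (12), if $\rho=1/2$ then $\epsilon/w=1/L$ and the integral is $O(\sqrt L)$. If $\rho>1/2$ then $\epsilon/w=\delta^{2\rho-1+o(1)}$ and the integral is $e^{O(\sqrt L)}$. ∎

**Lemma 2 (Nature).** *Let $T$ follow (3), and put $\widehat D=\mathbb E[(1-T)A\mid TA,M]$. Then*
$$\mathbb E[T(1-T)]+\|\widehat D\|^2\le(e(\rho)+o(1))\,\delta w,\qquad\mathbb E[\widehat D^2;(TA,M)\notin\mathcal W]=o(\delta w).$$

*Proof.* First, $\mathbb E[T(1-T)]\le(1+o(1))\delta w\,\mathbb ES$. Since $S$ is bounded, Jensen's inequality shows that the event $\{|TA|>wL\text{ or }|M|>L\}$ contributes $O(e^{-cL^2})$ to $\|\widehat D\|^2$.

Let $k$ be the density of $(SA,M)$ and let $h=h_{\nu_\rho}$. The pair $(TA/w,M)$ has density $(1-q)wp(wu,m)+qk(u,m)$. The variable $\widehat D$ equals $q\int(1-ws)h_s\,d\nu_\rho$ divided by this density. By (11), for $E\subseteq[-L,L]$,
$$\mathbb E[\widehat D^2;|TA|\le wL,\ M\in E]\le(1+o(1))\int_E\int\frac{\delta^2h^2}{wp(0,m)+\delta k}\,du\,dm.\tag{13}$$

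If $\rho<1/2$, drop $\delta k$ from the denominator. By (9), the integral is at most $\delta wI(\nu_\rho)$, and it is $o(\delta w)$ for $E=[-1/L,1/L]$. Both claims follow.

If $\rho\ge1/2$, then $S$ has density $n(s)=\tau^{-1}(1-s)^\kappa$ on $[0,1]$, and
$$(h,k)(u,m)=\varphi_\rho(m)\,\mathbb E\big[(A,1)\,n(u/A)/|A|\ \big|\ M=m\big].$$
The integrand of (13) is jointly convex in $(h,k)$. Jensen's inequality and the substitution $u=sA$ bound the integral by
$$\delta\int_0^1n(s)\,\mathbb E\Big[\frac{A^2x_s}{x_s+|A|\varphi_\tau(M)};\ M\in E\Big]ds,\qquad x_s=\epsilon(1-s)^\kappa.$$
The fraction is at most $\epsilon|A|/\varphi_\tau(M)$. By (12), the event $|M|\le L^{1/4}$ therefore contributes $o(\delta w)$, which proves the second claim.

The fraction is also at most $\max(1,A^2/M^2)\,M^2\chi_{x_s}(M)$. On $|M|>L^{1/4}$ we have $\mathbb E[\max(1,A^2/M^2)\mid M]=1+o(1)$ uniformly. Lemma 1 now gives $\|\widehat D\|^2\le\delta w(\rho\,\mathbb E[1-S]+o(1))$. Finally, $\mathbb ES=\tau/(1+\tau)$, so $\mathbb ES+\rho\,\mathbb E[1-S]=e(\rho)$. ∎

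We turn to the statistician. For a correction $g(z,m)$, define
$$G_g(t)=\mathbb E\big[2(1-t)A\,g(tA,M)-g(tA,M)^2\big],\qquad N(g)=\iint g^2\,p(0,m)\,dz\,dm.$$
Call a family $g=g_\delta$ *regular* if it has the following properties.

- It vanishes outside $\mathcal W$, and $z\,g(z,m)\ge0$.
- For some $c>0$, $\;|g(z,m)|\le\bar g(m)\equiv\delta^c+L\,\mathbf 1\{|m|\ge c\sqrt L\}$.
- It satisfies $\sup_t\mathbb Eg(tA,M)^2=O(w)$ and $N(g)=O(\delta w)$.

For a regular family, (11) gives
$$\mathbb Eg(tA,M)^2\le(1+o(1))N(g)/t\qquad\text{uniformly for }t\ge1/2.\tag{14}$$
Since $\mathbb P(T\le1/2)\le2\delta$, it follows that $\mathbb Eg(TA,M)^2=O(\delta w)$.

Let $\nu^T$ be the probability measure $\nu^T(E)=\delta^{-1}\mathbb E[1-T;\ T/w\in E]$. Let $\mathcal C$ be the set of nonnegative continuous functions on $[0,\infty)$ with compact support. Call $(F,\gamma)\in\mathcal C\times\mathbb R$ *attainable* if some regular family satisfies, uniformly over the law of $T$,
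$$\mathbb E[T(1-T)+G_g(T)]\ge\delta w\Big(\int(s+F(s))\,d\nu^T(s)-\gamma-o(1)\Big).\tag{15}$$

**Lemma 3 (Statistician).** *Let $F\in\mathcal C$.*

*(i) If $\rho\ge1/2$, then $(F,\int F^{1/\tau}ds)$ is attainable.*

*(ii) If $\rho<1/2$, then $(F,\gamma)$ is attainable whenever some finite positive measure $\omega$ satisfies $F\le2K\omega$ on $(0,\infty)$ and $I(\omega)<\gamma$.*

*Proof.* It suffices to find a regular family with
$$G_g(t)\ge wF(t/w)-o(w)\ \text{ uniformly on }[0,1],\qquad N(g)\le(\gamma+o(1))\delta w.\tag{16}$$
Indeed, $\mathbb E[T(1-T)]=\delta w\int s\,d\nu^T$. Fix $\theta\in(0,1/2)$. On $\{T\le1-\theta\}$, which has probability at most $\delta/\theta$, use the first bound in (16). On the complement, $F(T/w)=0$ and $A\,g(TA,M)\ge0$, so (14) gives $G_g(T)\ge-(1+o(1))N(g)/(1-\theta)$. Letting $\theta\downarrow0$ after $\delta\to0$ proves (15).

*(i)* Put $x(s)=\epsilon F(s)^\kappa$ and define
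$$g(z,m)=m\,\chi_{x(z/(wm))}(m)\ \mathbf 1\{z/m\ge0,\ L^{1/4}\le|m|\le L^{3/4}\}.$$
The first two regularity properties hold because $F$ has compact support and $|g|\le\min(L,C\epsilon/\varphi_\tau(m))$. Let $\bar\chi=\chi_{\max x}(M)$. Then $\mathbb Eg(tA,M)^2\le\mathbb E[M^2\bar\chi]=O(w)$. The identity $b\chi_x^2=x(\chi_x-\chi_x^2)$ and Lemma 1 give
$$N(g)\le w\int x(s)\,(J_2-J)(x(s))\,ds=\delta w\Big(\int F^{1/\tau}ds+o(1)\Big).$$

To bound $G_g(t)$, put $s=t/w$ and $E=\{|A-M|\le L^{-1/8}|M|\}$. When $|M|\ge L^{1/4}$, the complement of $E$ requires $|A-M|>L^{1/8}$. Since $A-M$ is independent of $M$, this complement contributes $o(1)\mathbb E[M^2\bar\chi]=o(w)$, uniformly in $t$.

On $E$, a nonzero $g$ forces $t=O(w)$. Writing $g=M\chi$, we get
$$2(1-t)Ag-g^2=M^2(2\chi-\chi^2)+o(1)M^2\bar\chi.$$
Also on $E$, we have $F(sA/M)\ge(F(s)-\zeta_\delta)_+$, where $\zeta_\delta\to0$ does not depend on $s$. The map $\chi\mapsto2\chi-\chi^2$ is increasing on $[0,1]$. Restoring the complement of $E$ and the excluded values of $M$ costs $o(w)$, by the preceding estimate, (12) and Gaussian tails. Hence
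$$G_g(t)\ge J_2\big(\epsilon(F(s)-\zeta_\delta)_+^\kappa\big)-o(w)=wF(s)-o(w).$$

*(ii)* Choose $\zeta>0$ with $I(\omega)<\gamma-\zeta$. Let $\psi_n$ be $h_\omega/p(0,m)$ restricted to $1/n\le|u|,|m|\le n$. It is bounded, since $|h_s|\le C/|u|$. By (9), the continuous functions $s\mapsto\mathbb E[A\psi_n(sA,M)]$ increase to $K\omega$. By Dini's theorem, they do so uniformly on compact subsets of $(0,\infty)$.

To cover small $s$, define
$$\psi^0(u,m)=C_0\,\mathbf 1\{1\le|m|\le2\}\big(\operatorname{sgn}(u)\mathbf 1\{0<|u|\le r\}+\operatorname{sgn}(m)\mathbf 1\{u=0\}\big).$$
For $0<s\le r$, we have $\mathbb E[A\psi^0(sA,M)]\ge C_0\,\mathbb E[|A|;|A|\le1,\,1\le|M|\le2]$. For $s=0$, the left side equals $C_0\,\mathbb E[|M|;1\le|M|\le2]$. Choose $C_0$ so that both quantities exceed $\max F$.

Now choose $r$ small and then $n$ large. Since $N(\psi^0)=O(r)$ and $N(\psi_n)\le I(\omega)$, the function $\psi=\psi_n+\psi^0$ satisfies
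$$N(\psi)\le\gamma-\zeta,\qquad2\,\mathbb E[A\psi(sA,M)]\ge(F(s)-\zeta)_+\quad\text{for all }s\ge0.$$
The family $g(z,m)=w\psi(z/w,m)$ is regular, with $|g|=O(w)$ and $N(g)=\delta wN(\psi)$. It satisfies (16) for the pair $((F-\zeta)_+,\gamma-\zeta)$. This implies (15) for $(F,\gamma)$. ∎

**Consequence.** For every $\zeta>0$, there is a regular family such that, for small $\delta$ and every law of $T$,
$$\mathbb E[T(1-T)+G_g(T)]\ge(e(\rho)-\zeta)\,\delta w.\tag{17}$$
For $\rho\ge1/2$, take $F=(1-s)_+$ and note that $1-\int F^{1/\tau}ds=e(\rho)$. For $\rho<1/2$, take $F=(\lambda-s)_+$ and $\omega=\nu_\rho$, which (10) permits.

### A.4 Interactions Between Coordinates

Write $w_j=w_{\rho_j}$. If $j\ne k$ and $\rho_j,\rho_k>0$, then
$$\mathbb P(|X_k|\le w_kL\mid X_j,M_j)=O(w_kL)\quad\text{on }\{|M_j|\ge1/L\}.\tag{18}$$
This is clear if $X_k$ has positive conditional variance. Otherwise $X_k$ is a nonzero multiple of $M_j$, because $\Sigma$ is nonsingular, and the probability is zero for small $\delta$.

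The statistician must use $m_j(Z)$ in place of $M_j$. The next lemma shows that nature gains little from this.

**Lemma 4.** *Let $g_j$ be regular for $\rho_j$, and put $\tilde g_j=g_j(Z_j,m_j(Z))$. There is $c>0$ such that the following hold for $k\ne j$, uniformly over $\mathbb Q\in\mathcal U(\delta)$ and Borel sets $E$.*

*(i) $\mathbb E[2D_j\tilde g_j-\tilde g_j^2;\,T_j\in E]=\mathbb E[G_{g_j}(T_j);\,T_j\in E]+O(\delta^{1+c}w_j)$.*

*(ii) $\mathbb E|D_k\tilde g_j|=O(\delta^{1+c}w_j)$.*

*(iii) If $g_k$ is also regular, then $\mathbb E|\tilde g_j\tilde g_k|=o(\delta\sqrt{w_jw_k})$.*

*Proof.* Let $P_{a,t}$ be the Gaussian law of $Z_{-j}$ given $X_j=a$ and $T_{-j}=t$. On $[1/2,1]^{d-1}$, its Fisher information in $t$ is at most $C(1+a^2)$. The Hellinger distance therefore satisfies
$$\operatorname{Hel}(P_{a,t},P_{a,\mathbf 1})\le C(1+|a|)\sum_{k\ne j}(1-t_k).$$
Outside that cube the same bound is trivial. We combine it with the Cauchy–Schwarz bound
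$$|P\Xi-P'\Xi|\le\operatorname{Hel}(P,P')\big(\sqrt{P\Xi^2}+\sqrt{P'\Xi^2}\big),\qquad \operatorname{Hel}(P,P')^2=\int(\sqrt{dP}-\sqrt{dP'})^2.$$

Suppose that $|\Xi(t_j,a,z_{-j})|\le C(|a|+L)\,|g_j(t_ja,m_j(z))|$. We claim that
$$\mathbb E\,\Xi(T_j,X_j,Z_{-j})-\mathbb E\,\Xi(T_j,X_j,X_{-j})=O(\delta^{1+c}w_j).\tag{19}$$
By independence, the event $T_j\le1/2$ contributes $O(\delta^2L^2)$. This is small enough because $w_j\ge\sqrt\delta$.

When $T_j>1/2$, the function $\Xi$ vanishes unless $|X_j|\le2w_jL$, an event of probability $O(w_jL)$. For such values of $a$, the variable $m_j(Z)$ is Gaussian under $P_{a,t}$, with bounded mean and variance. Hence $P_{a,t}\,\bar g(m_j)^2=O(\delta^{2c'})$ for some $c'>0$. This case contributes $O(\delta\cdot w_jL\cdot L\delta^{c'})$, and (19) follows.

Part (i) is a special case of (19). Part (ii) follows from the same two cases, with the factor $1-T_k$ in $D_k$ replacing the Hellinger distance and with Cauchy–Schwarz applied to $X_k\bar g(m_j(Z))$.

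For (iii), (19) gives $\mathbb E\tilde g_k^2=O(\delta w_k)$. Together with (18), it also gives
$$\mathbb E[\tilde g_j^2;|Z_k|\le w_kL]=\mathbb E[g_j(Z_j,M_j)^2;|X_k|\le w_kL]+o(\delta w_j)=o(\delta w_j).$$
Since $\tilde g_k$ vanishes when $|Z_k|>w_kL$, Cauchy–Schwarz completes the proof. ∎

We also record a projection identity. Put $\widehat D_j=\mathbb E[D_j\mid Z_j,M_j]$. The pair $(X_j,T_j)$ is independent of $(X_{-j},T_{-j})$ given $M_j$. So $\widehat D_j=\mathbb E[D_j\mid Z_j,X_{-j},T_{-j}]$, and therefore
$$\mathbb E[D_j\mid Z]=\mathbb E[\widehat D_j\mid Z].\tag{20}$$

### A.5 Proof of Theorem 1

Let $\mathcal B=\{|X|\le L^{2/3}\}$. Its complement has probability at most $e^{-cL^{4/3}}$, and contributes $O(\delta^2)$ to the expectations below. On the interval $|u|\le|\beta|L^{2/3}+1$, Assumption 1 gives $\Lambda^{-1}\le\Psi''\le\Lambda$, where $\Lambda=e^{CL^{2/3}}=\delta^{-o(1)}$. By (1), $w_*=\delta^{1-\max(\rho_*,1/2)+o(1)}$.

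*Nature.* Use (3) when $\rho_j>0$. When $\rho_j=0$, use (3) with $w_j=\sqrt\delta$ and $S_j=1$. In the latter case,
$$\|\widehat D_j\|^2\le\frac{q_j^2}{1-q_j}\int\frac{z^2w_j^{-4}\varphi_1(z/w_j)^2}{\varphi_1(z)}\,dz=O(\delta w_j).$$
With Lemma 2, this gives $\mathbb E[T_j(1-T_j)]+\|\widehat D_j\|^2=O(\delta w_*)$ whenever $\beta_j\ne0$. Put $W=\sum_j|\beta_jD_j|$. Since $|D_j|=\operatorname{sgn}(Z_j)D_j$, identity (20) gives $\|\mathbb E[W\mid Z]\|^2=O(\delta w_*)$.

Take any $f$. Discard its loss outside $\mathcal B$, and clip it to $[-|\beta|L^{2/3},|\beta|L^{2/3}]$. Neither step increases the risk. For the clipped predictor, put $\Delta=f(Z)-f_0(Z)$. On $\mathcal B$, Taylor's theorem gives
$$B(f(Z),\eta)\ge B(f_0(Z),\eta)-2\Lambda W|\Delta|+\Delta^2/\Lambda.$$
Integrate the right side over the whole space, condition on $Z$, and minimize over $\Delta$. By (6) and (7),
$$\underline V\ge R(f_0,\mathbb Q)-\Lambda^3\|\mathbb E[W\mid Z]\|^2-O(\delta^2)\ge\mu\delta-C\Lambda^3\delta w_*.$$

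*Statistician.* Take $j$ from Assumption 3, $k_0$ from (8), and $g_j$ from (17) with $\zeta=e(\rho_j)/2$. Define
$$f(z)=f_0(z)+\begin{cases}\Lambda^{-2}\beta_j\,g_j(z_j,m_j(z)),&z_j\ne0,\\ k_0(z_{-j}),&z_j=0.\end{cases}$$
The events $\{Z_j=0\}$ and $\{T_j=0\}$ agree almost surely. On $\{T_j>0\}$ we have $D_j\tilde g_j\ge0$ and $|f-f_0|\le1$. On $\mathcal B\cap\{T_j>0\}$, Taylor's theorem therefore gives
$$B(f_0(Z),\eta)-B(f(Z),\eta)\ge\Lambda^{-3}\beta_j^2(2D_j\tilde g_j-\tilde g_j^2)-C\sum_{k\ne j}|D_k\tilde g_j|.$$

Given $T_j=0$ and $T_{-j}=t$, the expected improvement over $f_0$ is Lipschitz in $t$. It is positive at $t=\mathbf 1$ by (8). Its average over $T_{-j}$ is thus at least a positive constant. For small $\delta$ this constant exceeds $\Lambda^{-3}\beta_j^2G_{g_j}(0)$, since $G_{g_j}\le1$.

Combining these bounds with Lemma 4, (6), (7) and (17) yields, uniformly in $\mathbb Q$,
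$$R(f,\mathbb Q)\le\mu\delta-\Lambda^{-3}\beta_j^2\,\mathbb E[T_j(1-T_j)+G_{g_j}(T_j)]+O(\delta^{1+c}w_*)\le\mu\delta-c\Lambda^{-3}\delta w_*.$$
Proposition 1 completes the proof. ∎

### A.6 Proof of Theorem 2

If $\mathcal J$ is empty, each relevant covariate is independent of all the others. Then $\mathbb E[\eta\mid Z]=f_0(Z)$ under dropout noise, so $\underline V\ge R(f_0,\mathbb Q^{\rm drop})\ge V_{\rm drop}$. Assume from now on that $\mathcal J$ is nonempty.

*Nature.* Under $\mathbb Q^{\rm leak}$, a coordinate with $\rho_j=0$ has $\widehat D_j=0$ and $T_j(1-T_j)=0$. By (20),
$$\inf_fR(f,\mathbb Q^{\rm leak})=R(f_0,\mathbb Q^{\rm leak})-\Big\|\mathbb E\Big[\sum_j\beta_jD_j\,\Big|\,Z\Big]\Big\|^2\ge R(f_0,\mathbb Q^{\rm leak})-\Big\|\sum_{j\in\mathcal J}\beta_j\widehat D_j\Big\|^2.$$
By Lemma 2, we may set each $\widehat D_j$ to zero outside its window, at a total cost $o(\delta w_*)$. For the truncated variables and $k\ne j$, (18) gives
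$$\mathbb E[\widehat D_j^2;|Z_k|\le w_kL]\le(q_k+O(w_kL))\|\widehat D_j\|^2=o(\delta w_j).$$
The cross terms are therefore $o(\delta w_*)$ by Cauchy–Schwarz. Lemma 2 and (6) now give
$$\inf_fR(f,\mathbb Q^{\rm leak})\ge\mu\delta-\delta\sum_{j\in\mathcal J}\beta_j^2e(\rho_j)w_j-o(\delta w_*).$$

*Statistician.* For regular families $g_j$, let $f(Z)=f_0(Z)+\sum_{j\in\mathcal J}\beta_j\tilde g_j$. Expand the square and apply Lemma 4 and (6). Uniformly in $\mathbb Q$,
$$R(f,\mathbb Q)\le\mu\delta-\sum_{j\in\mathcal J}\beta_j^2\,\mathbb E[T_j(1-T_j)+G_{g_j}(T_j)]+o(\delta w_*).\tag{21}$$
Apply (17) and let $\zeta\downarrow0$. The resulting upper bound on $\overline V$ matches the lower bound on $\underline V$. Finally, $V_{\rm drop}=\mu\delta+o(\delta w_*)$ by Proposition 1. ∎

### A.7 Proof of Theorem 3

Write $\rho=\rho_j$. In (21), use (15) for coordinate $j$ and (17) for the other coordinates. Theorem 2 and the hypothesis on $\mathbb Q^\delta$ give
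$$\limsup_{\delta\to0}\int(s+F)\,d\nu^{T_j}\le e(\rho)+\gamma$$
for every attainable pair $(F,\gamma)$. The measures $\nu^{T_j}$ therefore have bounded means and are tight. Any limit point $\nu'$ is a probability measure on $[0,\infty)$ with
$$\int(s+F)\,d\nu'\le e(\rho)+\gamma.\tag{22}$$
We show that $\nu'=\nu_\rho$. Fix $v\in\mathcal C$ and $\theta>0$.

If $\rho\ge1/2$, take $F=(1-s)_++\theta v$. Then (22) gives
$$1+\theta\int v\,d\nu'\le e(\rho)+\int\big((1-s)_++\theta v\big)^{1/\tau}ds=1+\theta\int v\,d\nu_\rho+o(\theta).$$
Hence $\nu'\le\nu_\rho$. Both are probability measures, so they are equal.

If $\rho<1/2$, put $\tilde v(s)=\int_0^\infty K(1,y)v(sy)\,dy$. This function is bounded and continuous on $[0,\infty)$. For $s>0$ it equals $\int K(s,t)v(t)\,dt$, by homogeneity.

Apply Lemma 3(ii) with $\omega=\nu_\rho+\theta v(t)dt$ and with functions $F\in\mathcal C$ increasing to $(\lambda-s)_++2\theta\tilde v$. By (10), these satisfy $F\le2K\omega$. Then (22) gives
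$$\lambda+2\theta\int\tilde v\,d\nu'\le e(\rho)+I(\omega)=\lambda+2\theta\int\tilde v\,d\nu_\rho+O(\theta^2).$$

Let $S'\sim\nu'$ and $S\sim\nu_\rho$. Let $U$ be independent of both, with density proportional to $K(1,\cdot)$. We have shown that $\mathbb Ev(S'U)\le\mathbb Ev(SU)$ for all $v\in\mathcal C$, so $S'U$ and $SU$ have the same law. It follows that $S'>0$ almost surely. Comparing the continuous densities of the two products gives $K\nu'=K\nu_\rho$.

Integrating this identity against each measure yields $I(\nu')=\int K\nu_\rho\,d\nu'=I(\nu_\rho)$. By (9), $h_{\nu'}=h_{\nu_\rho}$. The injectivity proved in Appendix A.2 gives $\nu'=\nu_\rho$.

Thus $\nu^{T_j}$ converges weakly to $\nu_\rho$. The theorem follows because $1-T_j\to1$ uniformly on $\{T_j\le sw_*\}$. ∎

### A.8 Proof of Proposition 3

The function $H$ is $C^2$, so (5) holds. Taking $f=\Omega$ gives $R(f,\mathbb Q)=\sum_j\mathbb EH_j(T_j)+O(\delta^2)$, which proves the upper bound.

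For the lower bound, fix $s_j\in(0,1)$. Let $T_j=s_j$ with probability $\delta/(1-s_j)$, and $T_j=1$ otherwise. Take a sequence $\delta\to0$ and predictors $f_\delta$ along which $R(f_\delta,\mathbb Q)/\delta$ tends to $\liminf_{\delta\to0}\inf_fR(f,\mathbb Q)/\delta$. This limit is finite by the upper bound.

The event $T=\mathbf 1$ has probability tending to one, so $\mathbb EB(f_\delta(X),\Omega(X))\to0$. Since $\Psi$ is strictly convex and the density of $X$ is positive, a subsequence of $f_\delta$ converges to $\Omega$ Lebesgue-almost everywhere.

Multiplying one coordinate of $X$ by $s_j$ preserves absolute continuity. Apply Fatou's lemma on each of the $d$ events where exactly one coordinate is corrupted. This gives
$$\lim R(f_\delta,\mathbb Q)/\delta\ge\sum_j\frac{H_j(s_j)}{1-s_j}.$$
Take the supremum over the $s_j$, using continuity of $H_j$ at zero. ∎
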